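# Dimension-free minimax estimation by Wasserstein Factor Analysis with a corrected diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ning and Georgiou proposed fitting a "rank $r$ plus diagonal" matrix to a sample covariance in the Wasserstein metric, which remains meaningful with fewer samples than variables. We show that any global minimizer, once its diagonal is reset to the sample variances, estimates every $r$-factor covariance $\Sigma$ from $N$ sub-Gaussian samples with mean squared Wasserstein error $O(r\operatorname{tr}(\Sigma)/N)$. The implied constant depends only on the sub-Gaussian constant. Nothing is assumed about the dimension, the noise variances, or the strength, coherence and identifiability of the factors. The rate is minimax whenever there are at least $2r$ variables. For arbitrary $\Sigma$ and corrupted data, the bound increases by constant multiples of the squared distance to the model and of the squared size of the corruption. The proof rests on a deterministic perturbation theorem. Under a quantitative identifiability condition it also bounds the error in the estimated linear relations. Computation of the minimizer is not addressed.

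**Keywords**

Factor analysis, optimal transport, minimax estimation, matrix perturbation

## 1 Introduction

Let $\mathbf x$ be a zero-mean random vector in $\mathbb R^n$ with covariance $\Sigma$. A model with $r\ge1$ common factors and uncorrelated noise places $\Sigma$ in the closed set

$$\mathcal F_r=\{L+D \mid L\ge0,\ \operatorname{rank}(L)\le r,\ D\ge0\text{ diagonal}\}.$$

What one observes is the sample covariance $S_N=\frac1N\sum_{k=1}^N x_kx_k'$ of $N$ independent copies of $\mathbf x$. Ning and Georgiou [10] proposed to take $S=S_N$ and solve

$$\min\{d(S,\hat L+\hat D)\mid \hat L\ge0,\ \operatorname{rank}(\hat L)\le r,\ \hat D\ge0\text{ diagonal}\},\tag{1.1}$$

where $d$ is the Wasserstein distance between zero-mean Gaussian laws. Their motivation was the case $N<n$, in which $S_N$ is singular. They gave numerical evidence, with $N>n$, that the method is competitive with maximum likelihood, but no statistical guarantee.

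We study the estimate obtained from a minimizer of (1.1) by resetting its diagonal,

$$\tilde\Sigma=\hat L+\operatorname{diag}(S-\hat L).\tag{1.2}$$

The same relation is one of the classical likelihood equations [7]. Call $\mathbf x$ *$\tau$-sub-Gaussian* if $\mathcal E(e^{u'\mathbf x})\le e^{\tau^2u'\Sigma u/2}$ for all $u$, where $\mathcal E$ is expectation and $\tau\ge1$. Gaussian vectors have $\tau=1$. Our main result (Theorem 2) is that, for such vectors and for all $n,N,r$ and $\Sigma$,

$$\mathcal E\,d^2(\tilde\Sigma,\Sigma)\le C_\tau\frac rN\operatorname{tr}(\Sigma)+C\,d^2(\Sigma,\mathcal F_r).\tag{1.3}$$

Thus $O(r/\epsilon^2)$ samples determine any factor model to within $\epsilon\sqrt{\operatorname{tr}\Sigma}$, in any dimension. For $n\ge2r$ no estimator has a better worst-case rate (Theorem 3). Both (1.1) and (1.2) are needed (Examples 1 and 2).

Problem (1.1) is equivalent to the matrix decomposition factor analysis of psychometrics (see [5, 11, 15]), which has been used with $N<n$ [12]. Terada [11] proved consistency and asymptotic normality for fixed $n$ and noise variances bounded away from zero, the latter under identifiability. High-dimensional theory for other estimators usually requires pervasive factors (e.g., [3, 6]), or an incoherent factor space with a spectral gap [16, 17, 8]. To our knowledge, a bound of the form (1.3) was not known for any estimator.

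The difficulty is that $S_N$ is far from the model. For $\Sigma=I$ we have $d^2(S_N,\Sigma)\ge n-N$, so the triangle inequality is useless when $N\ll n$. We show instead that the misfit of the best diagonal approximation is spread over many directions, so that $r$ factors can absorb little of it. The tool is the factorization of a covariance through a correlation matrix found in [10]. Applying it scale by scale in the noise variances avoids logarithmic losses (Section 3). This gives a deterministic perturbation theorem (Section 4), and then bounds on the risk (Section 5) and on the estimated linear relations (Section 6).

Our results concern global minimizers, and approximate ones in the sense of the remark after Theorem 1. With $r$ part of the input, solving (1.1) is NP-hard in the worst case [13]. We make no algorithmic claim.

## 2 Transport and frames

We write $X_i$ for the $i$th row of a matrix $X$, $X_{\mathcal P}$ for a set of rows and $X_{\mathcal{PQ}}$ for a submatrix. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle X,Y\rangle=\operatorname{tr}(XY')$. The letters $C,c$ denote positive absolute constants, and subscripts indicate any dependence.

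A *frame* is a matrix with orthonormal rows. Matrices may be padded with zero columns, so we can always choose *fresh* rows, meaning orthonormal rows that are orthogonal to all rows introduced before. If $YY'=BB'$, then $Y=BO$ for some frame $O$.

For any $X$ with $XX'=S_1$,

$$d(S_1,S_2)=\min\{\|X-Y\|_F\mid YY'=S_2\}\tag{2.1}$$

(see [4]). Placing matrices side by side gives

$$d^2(S_1+S_2,S_3+S_4)\le d^2(S_1,S_3)+d^2(S_2,S_4).\tag{2.2}$$

The next lemma is the known comparison of the Bures distance with the Bures $\chi^2$-divergence (cf. [2]).

**LEMMA 2.1.** *Let $G\ge0$, and let $D>0$ be diagonal. Then*

$$d^2(G,D)\le2\sum_{i,j}\frac{(G-D)_{ij}^2}{D_{ii}+D_{jj}}.$$

*Proof.* Write $G=(I+\Omega)D(I+\Omega)$ with $I+\Omega=D^{-1/2}(D^{1/2}GD^{1/2})^{1/2}D^{-1/2}\ge0$. By (2.1),

$$d^2(G,D)\le a:=\operatorname{tr}(\Omega^2D)=\tfrac12\sum_{i,j}\Omega_{ij}^2(D_{ii}+D_{jj}).$$

Since $\Omega^3\ge-\Omega^2$, we have $\langle\Omega,G-D\rangle=2a+\operatorname{tr}(\Omega^3D)\ge a$. Apply Cauchy–Schwarz to the left side. □

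We also need the normal equations of (1.1), which are familiar from its matrix decomposition form [5, 11].

**LEMMA 2.2.** *Let $XX'=S$ and let $(\hat L,\hat D)$ minimize (1.1). Write $\hat L=\hat F\hat F'$ with $\hat F\in\mathbb R^{n\times r}$, and $\hat\Psi=\hat D^{1/2}=\operatorname{diag}(\hat\psi_i)$. There is a frame $\left[\begin{smallmatrix}\hat Z\\ \hat E\end{smallmatrix}\right]$ such that $\hat R=X-\hat F\hat Z-\hat\Psi\hat E$ satisfies $\|\hat R\|_F=d(S,\mathcal F_r)$ and*

$$\hat R\hat Z'=0,\qquad \langle\hat R_i,\hat E_i\rangle=0\quad\text{for all }i.\tag{2.3}$$

*In particular $(S-\hat L)_{ii}=\|X_i-\hat F_i\hat Z\|^2=\hat\psi_i^2+\|\hat R_i\|^2$, so $\tilde\Sigma\in\mathcal F_r$.*

*Proof.* The frame comes from (2.1). Replace each row $\hat F_i\hat Z+\hat\psi_i\hat E_i$ by the projection of $X_i$ onto the span of $\hat E_i$ and the rows of $\hat Z$. The Gram matrix stays in $\mathcal F_r$, and the residual strictly decreases unless (2.3) holds. □

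Let $\|X\|_{(m)}^2$ be the sum of the $m$ largest squared singular values of $X$. Equivalently, $\|X\|_{(m)}$ is the maximum of $\|XP\|_F$, or of $\|PX\|_F$, over orthogonal projections of rank at most $m$. This is a unitarily invariant norm, and $\|X\|_{(jr)}\le\sqrt j\,\|X\|_{(r)}$.

Given $D=\operatorname{diag}(\sigma_i^2)$ and $\theta>0$, group the variables by noise level:

$$I_0=\{i\mid\sigma_i^2\le\theta\},\qquad I_k=\{i\mid4^{k-1}\theta<\sigma_i^2\le4^k\theta\},\quad k\ge1.$$

We write $I_{\ge k}$ for $\bigcup_{l\ge k}I_l$, $X_{[k]}$ for $X_{I_k}$, $X_{[\ge k]}$ for $X_{I_{\ge k}}$, and so on. Define a norm $\nu_\theta$ by

$$\nu_\theta(X)^2=\sum_{k\ge0}\|X_{[k]}\|_{(r)}^2 .$$

Merging two groups cannot increase this sum. Hence

$$\|X\|_{(r)}\le\nu_{4\theta}(X)\le\nu_\theta(X)\le\|X\|_F.\tag{2.4}$$

## 3 Fitting nearly orthogonal rows

Throughout this section $\theta=1$ and $\nu=\nu_1$. We consider a matrix

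$$V=D^{1/2}E_*+\Xi,\qquad E_*\text{ a frame},\qquad\|\Xi\|\le1,\qquad\nu(\Xi)^2\le r,\tag{3.1}$$

and put $W=VV'$. No bound on $\|\Xi\|_F$ is assumed.

By [10, Proposition 1], every $W\ge0$ factors as $W=\Lambda\Psi^2\Lambda$, where $\Psi=\operatorname{diag}(\psi_i)\ge0$ and $\Lambda\ge0$ has unit diagonal. Thus $V=\Lambda\Psi E$ for a frame $E$. Put

$$Y=\Psi E,\qquad\Omega=\Lambda-I,\qquad M=\Omega\Psi,\qquad R=V-Y=ME.$$

Since $R=\Omega Y$ and $\langle\Omega,YY'\rangle=0$, expanding the square gives, for every matrix $T$,

$$\|V-T\|_F^2=\|R\|_F^2+\|\Lambda^{1/2}(T-Y)\|_F^2-\langle\Omega,TT'\rangle.\tag{3.2}$$

The last term vanishes when $TT'$ is diagonal. So $Y$ is a nearest matrix to $V$ with orthogonal rows.

### 3.1 The best diagonal fit

Although $Y$ is optimal for the Frobenius norm, its residual is also small in the norm $\nu$.

**PROPOSITION 1.** *Under (3.1),*

$$\max_k\|R_{[k]}\|\le C,\qquad\nu(R)^2\le Cr.$$

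*Moreover, there is an absolute constant $k_0$ such that, for $k>k_0$ and $i\in I_k$,*

$$4^k/8\le\psi_i^2\le2\cdot4^k,\qquad\|\Omega_{[k]}\|\le C2^{-k/2}.\tag{3.3}$$

*Proof.* Since $\Omega_{ii}=0$, we have $W_{ii}=\psi_i^2+\|R_i\|^2$. Together with (3.1), this gives

$$\|Y_{[\le k]}\|\le\|V_{[\le k]}\|\le2^k+1\le2^{k+1}.\tag{3.4}$$

Hence $\|R_{[k]}\|\le2^{k+2}$, which suffices for bounded $k$. Also by (3.1),

$$\text{the singular values of the matrix with rows }V_j/\sigma_j,\ j\in I_{>l},\text{ are within }2^{-l}\text{ of }1.\tag{3.5}$$

We first bound $\psi_i$ from below. Let $i\in I_k$ with $k\ge2$, and let $l=\lfloor k/2\rfloor$. By (3.5) there is a unit vector $w$ such that $V_jw=0$ for $j\in I_{>l}\setminus\{i\}$ and

$$a:=(V_iw)^2\ge(1-2^{-l})^2\sigma_i^2.$$

Put $y=Yw$, so that $Vw=\Lambda y$. As $\Lambda\ge0$ and $\Lambda_{ii}=1$, Cauchy–Schwarz gives

$$a=(\Lambda y)_i^2\le y'\Lambda y=(Ew)'\Psi Vw\le\|\Psi Vw\|.$$

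By (3.4), $a^2\le\psi_i^2a+16^{l+1}$. Since $a\ge4^k/16$ and $16^l\le4^k$, it follows that $\psi_i^2\ge a-256$. On the other hand $W_{ii}\le(\sigma_i+1)^2$. Therefore the first part of (3.3) holds for large $k$, and

$$\|R_i\|\le C2^{3k/4},\qquad i\in I_k.\tag{3.6}$$

Next let $A=\Psi\Lambda\Psi\ge0$, so that $A^2=\Psi W\Psi$. The factorization of $W$ gives the Sylvester equation

$$MA+\Psi^2M=(W-\Psi^2)\Psi.$$

Fix a large $k$ and put $t=2\cdot4^k$ and $\Phi=\Psi(A+tI)^{-1}$. The equation becomes

$$M=(tI-\Psi^2)M(A+tI)^{-1}+(W-\Psi^2)\Phi.$$

On $I_k$ we have $0\le t-\psi_i^2\le15t/16$. Hence, for every $m\ge1$,

$$\|R_{[k]}\|_{(m)}=\|M_{[k]}\|_{(m)}\le16\,\|(W-\Psi^2)_{[k]}\Phi\|_{(m)}.\tag{3.7}$$

We now estimate $\Phi$. First, $\|V'\Phi\|=\|A(A+tI)^{-1}\|\le1$. Second, $\|\Phi_{[\le l]}\|\le2^{l+1}/t$ by (3.4). These two facts and (3.4) give $\|(V_{[\ge k]})'\Phi_{[\ge k]}\|\le3/2$, and then $\|(D^{1/2}\Phi)_{[\ge k]}\|\le3$ by (3.5). Consequently

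$$2^k\|\Phi_{[l]}\|\le C2^{-|k-l|}\quad\text{for all }l.$$

Since $W-D=\Xi V'+D^{1/2}E_*\Xi'$, we obtain

$$\|(W-D)_{[k]}\Phi\|_{(m)}\le C\sum_l2^{-|k-l|}\|\Xi_{[l]}\|_{(m)}.$$

It remains to treat $D-\Psi^2=\operatorname{diag}(D-W)+\operatorname{diag}(\|R_i\|^2)$ on $I_k\times I_k$. Passing to the diagonal does not increase a unitarily invariant norm, so the first summand has norm at most $C2^k\|\Xi_{[k]}\|_{(m)}$. The squared norms of any $m$ rows of $R_{[k]}$ sum to at most $\|R_{[k]}\|_{(m)}^2$. By (3.6), the second summand therefore has norm at most $C2^{3k/4}\|R_{[k]}\|_{(m)}$.

In (3.7) both summands multiply $\Phi_{[k]}$, whose norm is at most $C2^{-k}$. For $k>k_0$, with $k_0$ a large absolute constant, the second can be absorbed into the left side. This leaves

$$\|R_{[k]}\|_{(m)}\le C\sum_l2^{-|k-l|}\|\Xi_{[l]}\|_{(m)}.$$

Taking $m=1$ gives the first assertion. Taking $m=r$ and using Young's convolution inequality gives the second.

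Finally, $\Omega$ is symmetric and $M=\Omega\Psi$. Thus $\|\Omega_{I_kI_l}\|\le C2^{-\max(k,l)}$ whenever $\max(k,l)>k_0$. Summing over $l$ completes (3.3). □

### 3.2 Off-diagonal blocks of low rank

For an integer $k_1\ge k_0$, put $\mathcal A=I_{\le k_1}$ and $\mathcal B=I_{>k_1}$. The constants in the next lemma do not depend on $k_1$.

**LEMMA 3.1.** *Let $T$ be the sum of a matrix with orthogonal rows and a matrix of rank at most $5r$. Put $\Delta=T-Y$, $H=TT'-\Psi^2$ and $x^2=\sum_{k>k_1}\|\Delta_{[k]}\|_{(r)}^2$. Then, with sums over distinct $i,j\in\mathcal B$,*

$$\Big|\sum\Omega_{ij}H_{ij}\Big|\le C\sqrt r\,x+C2^{-k_1}x^2,\tag{3.8}$$

$$\sum\frac{H_{ij}^2}{W_{ii}+W_{jj}}\le C(1+\|\Delta\|)^2x^2.\tag{3.9}$$

*Proof.* We use the standard decoupling argument [14, §6.1] within each group. For a symmetric array $c_{ij}$, let $c(\mathcal P,\mathcal Q)$ be its sum over $\mathcal P\times\mathcal Q$. Then

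$$\sum_{i\ne j}c_{ij}=\sum_{k>k_1}\Big(2c(I_k,I_{>k})+4\operatorname*{average}_{\mathcal P\subseteq I_k}c(\mathcal P,I_k\setminus\mathcal P)\Big).$$

It therefore suffices to bound, for each $k>k_1$, the sums over $\mathcal P\times\mathcal Q$ with $\mathcal P\subseteq I_k$ and $\mathcal Q\subseteq I_{\ge k}$ disjoint. Such a block avoids the diagonal, so $\operatorname{rank}(H_{\mathcal{PQ}})\le10r$.

Put $y_k=\sum_{l\ge k}2^{k-l}\|\Delta_{[l]}\|_{(r)}$, so that $\sum_{k>k_1}y_k^2\le4x^2$. By (3.3), the matrix $\Gamma=\Psi_{\mathcal{QQ}}^{-1}\Delta_{\mathcal Q}$ satisfies $\|\Gamma\|_{(r)}\le C2^{-k}y_k$. We have

$$H_{\mathcal{PQ}}\Psi_{\mathcal{QQ}}^{-1}=\big(\Delta_{\mathcal P}E_{\mathcal Q}'+Y_{\mathcal P}\Gamma'\big)+\Delta_{\mathcal P}\Gamma',\tag{3.10}$$

and the term in parentheses has $\|\cdot\|_{(r)}$-norm at most $Cy_k$. The left side has rank at most $10r$, so its Frobenius norm is at most $C(1+\|\Delta\|)y_k$. Since $W_{jj}\ge\psi_j^2$, this proves (3.9).

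For (3.8), let $\tilde M$ be obtained by projecting the columns of $M_{\mathcal{PQ}}$ onto the range of $H_{\mathcal{PQ}}$. Then $\langle\Omega_{\mathcal{PQ}},H_{\mathcal{PQ}}\rangle$ is the inner product of $\tilde M$ with (3.10). Here $\operatorname{rank}(\tilde M)\le10r$, $\|\tilde M\|\le C$ and $\|\tilde M\|_F\le C\|R_{[k]}\|_{(r)}$. The absolute value of the inner product is thus at most

$$C\|\tilde M\|_F\,y_k+\|\tilde M\|\,\|\Delta_{\mathcal P}\|_{(10r)}\|\Gamma\|_{(10r)}\le C\|R_{[k]}\|_{(r)}\,y_k+C2^{-k}y_k^2.$$

Sum over $k>k_1$ and use $\nu(R)^2\le Cr$. □

### 3.3 Fits with a low-rank term

We now allow a low-rank term of arbitrary size. Any such fit that competes with $Y$ is close to $Y$ in the norm $\nu$.

**PROPOSITION 2.** *Assume (3.1). Let $T=\Psi_1E_1+K$, where $\Psi_1\ge0$ is diagonal, $E_1$ is a frame and $\operatorname{rank}(K)\le3r$. If $\|V-T\|_F^2\le\|R\|_F^2+s$ with $s\ge0$, then*

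$$\nu(T-Y)^2\le C(r+s).$$

*Proof.* We choose $k_1$ below. Put $b=2^{k_1+1}$, which bounds $\|V_{\mathcal A}\|$ and $\|Y_{\mathcal A}\|$. Let $h=\|(V-T)_{\mathcal A}\|_{(r)}$, and let $x$ be as in Lemma 3.1.

On $\mathcal A$ we have no control of $\Omega$, so we first make the rows in $\mathcal A$ orthogonal to all other rows. In the row space of $(E_1)_{\mathcal A}$, the vectors orthogonal to the rows of $K$ form a subspace of codimension at most $3r$. Take the isometry that fixes this subspace and maps its orthogonal complement to fresh directions. It carries $(E_1)_{\mathcal A}$ to a frame $E_2$ whose rows are orthogonal to those of $T_{\mathcal B}$, and $\operatorname{rank}(E_2-(E_1)_{\mathcal A})\le3r$.

Put $U=(\Psi_1)_{\mathcal{AA}}E_2$. Subtracting from $(V-T)_{\mathcal A}$ its best rank-$r$ approximation gives

$$\|(V-T)_{\mathcal A}\|_F^2-h^2=\|V_{\mathcal A}-U-K_2\|_F^2,\qquad\operatorname{rank}(K_2)\le7r.$$

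Let $\mathcal A_1=\{i\in\mathcal A\mid\|U_i\|\le2b\}$ and $\mathcal A_2=\mathcal A\setminus\mathcal A_1$. We apply the Eckart–Young theorem to each part.

- On $\mathcal A_1$ the matrix $V-U$ has norm at most $3b$. Subtracting $K_2$ lowers its squared Frobenius norm by at most $63rb^2$.
- On $\mathcal A_2$ all $|\mathcal A_2|$ singular values of $V-U$ exceed $b$. After $K_2$ is subtracted, the squared Frobenius norm is still at least $(|\mathcal A_2|-7r)b^2\ge\|V_{\mathcal A_2}\|_F^2-7rb^2$.

Define $\bar T$ to equal $U$ on $\mathcal A_1$, zero on $\mathcal A_2$ and $T$ on $\mathcal B$. Then

$$\|V-\bar T\|_F^2\le\|V-T\|_F^2-h^2+70rb^2.$$

The off-diagonal entries of $\bar T\bar T'$ vanish outside $\mathcal B\times\mathcal B$, and inside it they agree with those of $TT'$. Put $\bar\Delta=\bar T-Y$ and $q=\|\Lambda^{1/2}\bar\Delta\|_F$. By (3.2) and (3.8),

$$q^2+h^2\le s+70rb^2+C\sqrt r\,x+C2^{-k_1}x^2.\tag{3.11}$$

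The matrix $\Lambda$ may be singular, but $q$ still controls $x$. Indeed, $\bar\Delta_{[k]}=(\Lambda\bar\Delta)_{[k]}-\Omega_{[k]}\bar\Delta$, while

$$\|(\Lambda\bar\Delta)_{\mathcal B}\|_F\le\|\Lambda_{\mathcal{BB}}\|^{1/2}q,\qquad\|\bar\Delta\|_{(r)}\le x+3b\sqrt r.$$

By (3.3), $\|\Lambda_{\mathcal{BB}}\|\le1+C2^{-k_1/2}$ and

$$x\le\|\Lambda_{\mathcal{BB}}\|^{1/2}q+C2^{-k_1/2}(x+3b\sqrt r).$$

None of the constants $C$ so far depends on $k_1$. Fix $k_1$ as an absolute constant large enough that the last inequality implies $x^2\le16q^2+18rb^2$, and that the coefficient of $x^2$ in (3.11) is at most $1/32$. Then (3.11) gives $x^2+h^2\le C(r+s)$.

For each of the remaining groups, $k\le k_1$, we have $\|(T-Y)_{[k]}\|_{(r)}\le h+\|R_{[k]}\|_{(r)}$. Proposition 1 completes the proof. □

From now on $k_1$ has the value just fixed.

## 4 A perturbation theorem

For principal components there is a classical bound: if $X_*$ has rank $r$, then the best rank-$r$ approximation of $X$ is within $2\|X-X_*\|_{(2r)}$ of $X_*$ in Frobenius norm. The following is a counterpart for factor analysis.

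**THEOREM 1.** *Let $X_*=FZ+D^{1/2}E_*$, where $F\in\mathbb R^{n\times r}$ is arbitrary, $D\ge0$ is diagonal and $\left[\begin{smallmatrix}Z\\E_*\end{smallmatrix}\right]$ is a frame. Suppose that $X$ and $\theta>0$ satisfy*

$$\nu_\theta(X-X_*)^2\le r\theta.$$

*Let $\tilde\Sigma$ be given by (1.2) for any minimizer of (1.1) with $S=XX'$. Then*

$$d^2(\tilde\Sigma,\,FF'+\check D)\le Cr\theta,\qquad\text{where }\check D=\operatorname{diag}\big(\|X_i-F_iZ\|^2\big).$$

*Proof.* By scaling, take $\theta=1$.

*Step 1: reduction to Section 3.* Let $P_0$ project onto the span of the rows of $Z$ and the $r$ leading right singular vectors of $X-X_*$. Put

$$K_0=(X-X_*)P_0,\qquad V=D^{1/2}E_*+(X-X_*)(I-P_0).$$

Then $X=FZ+K_0+V$ and $VZ'=0$. By (2.4), $\|K_0\|_F^2\le2r$ and $V$ satisfies (3.1). We use the notation of Section 3, choosing the frame $E$ orthogonal to $Z$, and that of Lemma 2.2.

The Gram matrix of $FZ+Y$ is $FF'+\Psi^2\in\mathcal F_r$. By optimality and Proposition 1,

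$$\|\hat R\|_F^2\le\|R+K_0\|_F^2\le\|R\|_F^2+2\|R\|_{(2r)}\|K_0\|_F+\|K_0\|_F^2\le\|R\|_F^2+Cr.$$

Now $\hat R=V-T$, where $T=\hat\Psi\hat E+K$ and $K=\hat F\hat Z-(FZ+K_0)$. The rows of $FZ+K_0$ lie in the range of $P_0$, so $\operatorname{rank}(K)\le3r$. By Proposition 2, the matrix $\Delta=T-Y=R-\hat R$ satisfies $\nu(\Delta)^2\le Cr$.

*Step 2: exceptional directions and rows.* Let $P$ project onto the span of the rows of $Z$ and $K$ and the $r$ leading right singular vectors of $\Delta$. Its rank is at most $5r$. With $\Delta^\sharp=\Delta P$ and $\Delta^\flat=\Delta-\Delta^\sharp$,

$$\|\Delta^\sharp\|_F^2+\|RP\|_F^2+\nu(\Delta^\flat)^2\le Cr,\qquad\|\Delta^\flat\|\le C.\tag{4.1}$$

Write $V_i=a_i+b_i$, where

$$a_i=Y_i+\Delta_i^\flat=\hat\psi_i\hat E_i+(K_i-\Delta_i^\sharp),\qquad b_i=R_i-\Delta_i^\flat=\hat R_i+\Delta_i^\sharp.\tag{4.2}$$

Put $\omega_i=2^k$ for $i\in I_k$. By (3.4), (4.1) and Proposition 1, the matrix with rows $a_i/\omega_i$ has norm at most an absolute constant $C_1$, and $\|b_i\|\le C$.

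By (4.2), that matrix differs by a matrix of rank at most $5r$ from one whose singular values are the numbers $\hat\psi_i/\omega_i$. Hence the set $\mathcal J=\{i\mid\hat\psi_i>C_1\omega_i\}$ has at most $5r$ elements.

*Step 3: a coupling.* Take fresh rows $\epsilon_1,\dots,\epsilon_n$ and define matrices $Q$ and $Q^\flat$ by

$$Q_i=\begin{cases}K_i+\|V_i-K_i\|\,\epsilon_i,&i\in\mathcal A\setminus\mathcal J,\\K_i+\hat\psi_i\hat E_i+\|\hat R_i\|\,\epsilon_i,&\text{otherwise},\end{cases}\qquad Q_i^\flat=\begin{cases}\|V_i\|\,\epsilon_i,&i\in\mathcal A,\\a_i+\|b_i\|\,\epsilon_i,&i\in\mathcal B.\end{cases}$$

Note that $V_i-K_i=X_i-\hat F_i\hat Z$. By Lemma 2.2, the rows $Q_i-K_i$ have squared norms $(S-\hat L)_{ii}$. They are orthogonal to one another and to $\hat Z$. Thus

$$FZ+K_0+Q=\hat F\hat Z+(Q-K)$$

has Gram matrix $\tilde\Sigma$.

We claim that $\|Q-Q^\flat\|_F^2\le Cr$. For $i\in\mathcal B\cup\mathcal J$, (4.2) shows that $Q_i$ is within $\sqrt2\|\Delta_i^\sharp\|$ of $a_i+\|b_i\|\epsilon_i$. This settles the rows in $\mathcal B$. It also settles the at most $5r$ rows in $\mathcal A\cap\mathcal J$, where $a_i$, $b_i$ and $V_i$ are bounded.

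For $i\in\mathcal A\setminus\mathcal J$ we have $\|Q_i-Q_i^\flat\|\le\sqrt2\|K_i\|$. Moreover

$$K=KP=\Delta^\sharp+(Y-\hat\Psi\hat E)P,$$

and $Y-\hat\Psi\hat E$ has bounded spectral norm on these rows. Hence $\|K_{\mathcal A\setminus\mathcal J}\|_F^2\le Cr$, which proves the claim.

Since $Q^\flat Z'=0$, the Gram matrix of $FZ+Q^\flat$ is $FF'+G$ with $G=Q^\flat(Q^\flat)'$. Therefore

$$d^2(\tilde\Sigma,FF'+G)\le Cr.\tag{4.3}$$

*Step 4: $G$ is close to $\operatorname{diag}(W)$.* These two matrices agree outside $\mathcal B\times\mathcal B$, so it suffices to apply Lemma 2.1 to that block.

For distinct $i,j\in\mathcal B$ we have $G_{ij}=\langle a_i,a_j\rangle$. By (4.2), Lemma 3.1 applies to $Y+\Delta^\flat$. By (3.9) and (4.1), the off-diagonal entries contribute at most $Cr$.

On the diagonal, $G_{ii}-W_{ii}=-2\langle a_i,b_i\rangle$ and $W_{ii}\ge\omega_i^2/8$. Each $i\in\mathcal B\cap\mathcal J$ therefore contributes at most $C$.

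For $i\notin\mathcal J$, the vector $K_i-\Delta_i^\sharp=a_i-\hat\psi_i\hat E_i$ lies in the range of $P$ and has norm at most $2C_1\omega_i$. Also $b_iP=R_iP$, and $\langle\hat E_i,b_i\rangle=\langle\hat E_i,\Delta_i^\sharp\rangle$ by (2.3). Hence

$$|\langle a_i,b_i\rangle|\le C\omega_i\big(\|\Delta_i^\sharp\|+\|R_iP\|\big).$$

By (4.1) these entries contribute at most $Cr$ in total. Thus $d^2(G,\operatorname{diag}(W))\le Cr$.

Finally, $X-FZ=V+K_0$ gives $d(\operatorname{diag}(W),\check D)\le\|K_0\|_F$. Combine these bounds with (4.3), using (2.2) and the triangle inequality. □

Exact minimization is not essential. The proof uses only (2.3) and the bound $\|\hat R\|_F^2\le d^2(S,\mathcal F_r)+r\theta$. Any fit can be made to satisfy (2.3), without increasing its residual, by the projection in the proof of Lemma 2.2. If its squared residual exceeds the minimum by $s$, we enlarge $\theta$ using (2.4) and obtain the theorem with $C(r\theta+s)$ on the right.

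## 5 Minimax risk

We use the following standard bounds [14, Theorems 4.6.1 and 9.2.4]. Let $\sqrt N\,G\in\mathbb R^{p\times N}$ have as columns independent copies of a $\tau$-sub-Gaussian vector with covariance $I$. Then, for every $D\ge0$,

$$\mathcal E\|GG'-I\|^2\le C_\tau\frac pN\quad(p\le2N),\qquad\mathcal E\|D^{1/2}G\|^2\le C_\tau\Big(\|D\|+\frac{\operatorname{tr}D}N\Big).\tag{5.1}$$

Moreover, if $N\ge C_\tau p$, then $GG'\ge I/4$ with probability at least $1-2e^{-c_\tau N}$.

**THEOREM 2.** *Let $\mathbf x$ be $\tau$-sub-Gaussian with arbitrary covariance $\Sigma$, and let $n,N,r\ge1$. Let $S\ge0$ be any random matrix, for instance $S_N$ or an arbitrarily corrupted version of it. Let $\tilde\Sigma$ be given by (1.2) for any measurable choice of a minimizer of (1.1). Then*

$$\mathcal E\,d^2(\tilde\Sigma,\Sigma)\le C_\tau\frac rN\operatorname{tr}(\Sigma)+C\,d^2(\Sigma,\mathcal F_r)+C\,\mathcal E\,d^2(S,S_N).$$

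*Proof.* If $r>N$, use $d^2(\tilde\Sigma,\Sigma)\le\operatorname{tr}\tilde\Sigma+\operatorname{tr}\Sigma$ and $\operatorname{tr}\tilde\Sigma=\operatorname{tr}S\le2\operatorname{tr}S_N+2d^2(S,S_N)$. So let $r\le N$. Fix any $FF'+D\in\mathcal F_r$ with $F\in\mathbb R^{n\times r}$, and put

$$\beta=d^2(\Sigma,FF'+D)+\mathcal E\,d^2(S,S_N).$$

By (2.1) there is a frame $O$ with

$$\big\|[\Sigma^{1/2}\ \ 0]-[F\ \ D^{1/2}]\,O\big\|_F=d(\Sigma,FF'+D).$$

Write $\mathbf x=[\Sigma^{1/2}\ \ 0]\mathbf w$, where $\mathbf w$ is obtained by whitening $\mathbf x$ on the range of $\Sigma$ and adjoining independent standard Gaussian coordinates. Then $O\mathbf w\in\mathbb R^{r+n}$ is $\tau$-sub-Gaussian with covariance $I$. Doing this for each sample, and applying (2.1) to $S_N$ and $S$, we get

$$S=XX',\qquad X=FG_f+D^{1/2}G+B,\qquad\mathcal E\|B\|_F^2\le2\beta,$$

where $\left[\begin{smallmatrix}G_f\\G\end{smallmatrix}\right]$ is a matrix of the kind in (5.1).

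We construct the frame required by Theorem 1 by orthogonalizing in order of decreasing noise variance. Let $G_f=TZ$ be a polar decomposition, with $T=(G_fG_f')^{1/2}$ and $Z$ a frame. Put $g=\operatorname{tr}(D)/N$. If $D=0$, take any $g>0$ and let it tend to zero at the end. Form the groups $I_k$ with $\theta=g$.

For $k\ge1$ let $n_k=|I_{\ge k}|$, which is at most $N$. Let $\delta_k$ be the spectral distance from $I$ of the Gram matrix of the rows of $G_f$ and $G_{[\ge k]}$. By (5.1), $\mathcal E\delta_k^2\le C_\tau(r+n_k)/N$.

If $\delta_k\le1/2$, subtract from $G_{[k]}$ its projection onto the span of the rows of $G_f$ and $G_{[>k]}$, and let $(E_*)_{[k]}$ be the polar factor of the remainder. The projection has norm at most $2\delta_k$. The remainder has full row rank and singular values within $3\delta_k$ of $1$. If $\delta_k>1/2$, or if $k=0$, take fresh rows for $(E_*)_{[k]}$.

Then $\left[\begin{smallmatrix}Z\\E_*\end{smallmatrix}\right]$ is a frame, and in both cases $\|(G-E_*)_{[k]}\|\le5\delta_k$ for $k\ge1$. Hence

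$$\nu_g\big(D^{1/2}(G-E_*)\big)^2\le r\big(\|(D^{1/2}G)_{[0]}\|+\sqrt g\big)^2+25\sum_{k\ge1}\min(r,n_k)\,4^kg\,\delta_k^2.$$

Now $\min(r,n_k)(r+n_k)\le2rn_k$ and $\sum_{k\ge1}4^kg\,n_k\le\frac{16}3\operatorname{tr}D$. By (5.1), the right side has expectation at most $C_\tau rg$.

Put $X_*=(FT)Z+D^{1/2}E_*$, so that $X-X_*=D^{1/2}(G-E_*)+B$. Let $\theta$ be the least of $g,4g,16g,\dots$ with $r\theta\ge\nu_g(X-X_*)^2$. Then $\mathcal E(r\theta)\le C_\tau rg+C\beta$. By (2.4), Theorem 1 applies and gives

$$d^2(\tilde\Sigma,FT^2F'+\check D)\le Cr\theta,\qquad\check D_{ii}=\|\sigma_iG_i+B_i\|^2.$$

By (5.1) with $p=1$,

$$\mathcal E\,d^2(\check D,D)\le2\,\mathcal E\|B\|_F^2+2\sum_i\sigma_i^2\,\mathcal E(\|G_i\|-1)^2\le4\beta+C_\tau g.$$

Therefore

$$\mathcal E\,d^2(\tilde\Sigma,FT^2F'+D)\le C_\tau\frac rN\operatorname{tr}(D)+C\beta.\tag{5.2}$$

Lastly, $d^2(FT^2F',FF')\le\|F\|_F^2\|T^2-I\|^2$, which has expectation at most $C_\tau r\|F\|_F^2/N$. Choose $FF'+D$ nearest to $\Sigma$ in $\mathcal F_r$. Lemma 2.2, applied to $\Sigma$, shows that $\operatorname{tr}(FF'+D)\le\operatorname{tr}\Sigma$. The theorem follows from (2.2) and the triangle inequality. □

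When $S=S_N$, the risk also never exceeds $2\operatorname{tr}\Sigma$. On $\mathcal F_r$ the relative risk is therefore at most $C_\tau\min(1,r/N)$. Assouad's method shows that this cannot be improved.

**THEOREM 3.** *Let $n\ge2r$. For every estimator $\Sigma^\circ\ge0$ based on $N$ Gaussian samples,*

$$\sup_{0\ne\Sigma\in\mathcal F_r}\frac{\mathcal E\,d^2(\Sigma^\circ,\Sigma)}{\operatorname{tr}\Sigma}\ge c\min\Big(1,\frac rN\Big).$$

*Proof.* Put $a^2=1/(4\max(N,r))$, and let $A$ be uniform on $\{\pm a\}^{r\times r}$. Let $\Sigma_A$ be the covariance of $(\mathbf z,A\mathbf z+\mathbf e,0)\in\mathbb R^n$, where $\mathbf z,\mathbf e$ are independent standard Gaussian vectors in $\mathbb R^r$. Then $\Sigma_A\in\mathcal F_r$, $\operatorname{tr}\Sigma_A\le3r$, and $\mathcal E\|\Sigma_A\|\le2+\mathcal E\|A\|^2\le C$.

Changing one sign of $A$ changes the law of the sample by a Kullback–Leibler divergence $2Na^2\le1/2$. By Pinsker's inequality, any guess of a given sign is wrong with probability at least $1/4$.

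Let $\bar A$ be an independent draw from the posterior law of $A$ given the sample. Then $\mathcal E\|A-\bar A\|_F^2\ge r^2a^2$. Since $\|A-\bar A\|_F\le2ra$, it follows that $\mathcal E\|A-\bar A\|_F\ge ra/2$. On the other hand, (2.1) gives

$$\|A-\bar A\|_F\le\|\Sigma_A-\Sigma_{\bar A}\|_F\le\big(\|\Sigma_A\|^{1/2}+\|\Sigma_{\bar A}\|^{1/2}\big)\,d(\Sigma_A,\Sigma_{\bar A}).$$

The pairs $(A,\Sigma^\circ)$ and $(\bar A,\Sigma^\circ)$ have the same law. Cauchy–Schwarz and the triangle inequality now give $r^2a^2\le C\,\mathcal E\,d^2(\Sigma^\circ,\Sigma_A)$. Divide by $3r$. □

## 6 Linear relations

The linear relations among the noise-free variables form the null space of $L$. In [10] their accuracy is measured by the gap $\|\hat\Pi-\Pi\|$, where $\hat\Pi$ and $\Pi$ project onto the ranges of $\hat L$ and $L$. For this purpose some identifiability assumption is unavoidable.

Let $L$ have rank $r$, and let the columns of $U$ be an orthonormal basis of its range. We call $L$ *$\alpha$-spread* if the variables can be partitioned into sets $\mathcal P_1,\mathcal P_2,\mathcal P_3$ with

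$$(U_{\mathcal P_j})'U_{\mathcal P_j}\ge\alpha^2I,\qquad j=1,2,3.$$

This is a quantitative condition of Anderson–Rubin type [1]. It holds with $\alpha=1/4$ whenever $\max_i\Pi_{ii}\le1/100$. Indeed, [9, Corollary 1.5] then gives a partition with $\|U_{\mathcal P_j}\|^2\le(3^{-1/2}+1/10)^2<0.46$ for each $j$, and the three matrices $(U_{\mathcal P_j})'U_{\mathcal P_j}$ sum to $I$.

**PROPOSITION 3.** *Let $L\ge0$ have rank $r$, be $\alpha$-spread and have least positive eigenvalue $\lambda$. Let $\hat L\ge0$ have rank at most $r$, and let $D,\tilde D\ge0$ be diagonal. With $\varepsilon=d(\hat L+\tilde D,L+D)$,*

$$\min\big(1,\|\hat\Pi-\Pi\|_F\big)\le\frac{C\eta}{\alpha^2},\qquad\eta=\frac\varepsilon{\sqrt\lambda}\bigg(1+\sqrt{\frac{\|D\|}\lambda}\bigg).$$

*Proof.* We may assume $\eta\le\alpha^2/14$. Write $L=UA^2U'$ with $A\ge\sqrt\lambda\,I$, and $\hat L=\hat F\hat F'$ with $\hat F\in\mathbb R^{n\times r}$. By (2.1), $\hat L+\tilde D$ is the Gram matrix of $UAZ+D^{1/2}E+\Delta$, where $\left[\begin{smallmatrix}Z\\E\end{smallmatrix}\right]$ is a frame and $\|\Delta\|_F=\varepsilon$.

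Put $U_0=U+\Delta Z'A^{-1}$ and $\Delta_1=\Delta(I-Z'Z)$. Then $\|U_0-U\|_F\le\eta$ and

$$\hat L+\tilde D=U_0A^2U_0'+(D^{1/2}E+\Delta_1)(D^{1/2}E+\Delta_1)'.$$

So the off-diagonal part of $\hat F\hat F'-U_0A^2U_0'$ has Frobenius norm at most $2\varepsilon\|D\|^{1/2}+\varepsilon^2\le3\lambda\eta$.

Take its block with columns in $\mathcal P_j$ and rows outside $\mathcal P_j$. Multiply it on the right by $\big((U_0)_{\mathcal P_j}'\big)^\dagger A^{-2}$, a matrix of norm at most $2/(\alpha\lambda)$. This produces $r\times r$ matrices $B_1,B_2$ such that

$$\big\|(\hat FB_j-U)_{\mathcal P_j^c}\big\|_F\le\eta_1:=7\eta/\alpha\le\alpha/2,\qquad j=1,2.$$

Both bounds cover the rows in $\mathcal P_3$. Hence $\hat F_{\mathcal P_3}B_2$ has least singular value at least $\alpha/2$, the matrix $B_2$ is invertible, and $\|B_2^{-1}B_1-I\|_F\le4\eta_1/\alpha$.

Since $\|\hat F_{\mathcal P_1}B_2\|\le3/2$, the bound for $j=2$ extends the one for $j=1$ to all rows, giving $\|\hat FB_1-U\|_F\le8\eta_1/\alpha$. As $\hat L$ has rank $r$,

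$$\|\hat\Pi-\Pi\|_F=\sqrt2\,\|(I-\hat\Pi)U\|_F\le80\,\eta/\alpha^2.\qquad\square$$

**COROLLARY 6.1.** *Let $\mathbf x$ be $\tau$-sub-Gaussian with covariance $L+D$, where $L$ is as in Proposition 3 and $D\ge0$ is diagonal. If $N\ge C_\tau r$ and $S=S_N$, then any measurable choice of a minimizer of (1.1) satisfies*

$$\mathcal E\|\hat\Pi-\Pi\|^2\le\mathcal E\min\big(1,\|\hat\Pi-\Pi\|_F^2\big)\le\frac{C_\tau}{\alpha^4}\,\frac{r\operatorname{tr}D}{N\lambda}\Big(1+\frac{\|D\|}\lambda\Big)+2e^{-c_\tau N}.$$

*Proof.* Use (5.2) with $FF'=L$ and $\beta=0$. Outside an event of probability at most $2e^{-c_\tau N}$ we have $T^2\ge I/4$. Then $FT^2F'$ has the same range as $L$ and least positive eigenvalue at least $\lambda/4$. Apply Proposition 3 to it. □

For bounded $r$ and fixed $\alpha$, the first term is the minimax rate that Zhang, Cai and Wu [16] established for incoherent factor spaces. Their upper bound assumes that $L$ is well conditioned. The condition-number-free statistical bounds of [17, 8], which are for efficiently computable estimators, carry logarithmic factors. Corollary 6.1 involves neither a condition number nor logarithms, and it covers weak factors with $\lambda\ll\|D\|$. For growing $r$ it controls the Frobenius distance, and as a bound on the squared gap it may lose a factor $r$ against [16].

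**Example 1:** The correction (1.2) cannot be omitted. Let $\mathbf x$ be Gaussian with $\Sigma=I$, and let $r/N\to0$ and $N/n\to0$. By (2.3), $\hat\psi_i=\langle X_i,\hat E_i\rangle$ and $\hat F=X\hat Z'$. Since $X$ has rank at most $N$,

$$\operatorname{tr}(\hat L+\hat D)\le r\|S_N\|+N\max_i(S_N)_{ii}.$$

The right side has expectation $O(rn/N+N+\log n)=o(n)$. Hence $\mathcal E\,d^2(\hat L+\hat D,\Sigma)\ge(1-o(1))n$, which is asymptotically no better than the zero matrix. By Theorem 2, the corrected estimate has risk $O(rn/N)$. A degeneracy of the fitted noise variances for $N<n$ was already noted in [12].

**Example 2:** The correction alone is not enough. Let $n=3$, $r=1$ and $\Sigma=\mathbf 1\mathbf 1'+I$, where $\mathbf 1$ is the vector of ones. Suppose that $\hat L$ in (1.2) is replaced by the truncated eigenvalue decomposition of $S_N$, as in total least squares. This converges to $\frac43\mathbf 1\mathbf 1'$, so the off-diagonal entries of the estimate tend to $4/3$ instead of $1$. With $\hat L$ taken from (1.1), the risk is $O(1/N)$ by Theorem 2.
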